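\documentclass[10pt,a4paper]{amsart}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Two-sided error estimates for the Monge-Amp\`ere equation]{Two-sided error estimates for convex approximations of the Monge-Amp\`ere equation, without regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Input convex neural networks are a natural ansatz for the Dirichlet problem for the Monge-Amp\`ere equation, but the available error bounds can exceed the true error by an arbitrarily large factor. In this paper we prove that the uniform error of any convex approximation is determined, up to a power of a logarithm, by its boundary error and by its residual tested on ellipsoids. The result holds for every bounded convex domain and every finite measure as right-hand side. No smoothness, strict convexity or ellipticity is assumed, and the constants depend only on the dimension. At tolerance $\varepsilon$, only $O(\varepsilon^{-n/2})$ local tests are needed. When the estimator is used as a loss function, its minimizers over a class of convex networks are best approximations up to the same logarithmic factor. If a measurable source function, bounded above and away from zero, is observed with noise at $N$ random points, the resulting method attains the optimal rate $N^{-\min\{1/2,2/n\}}$ up to logarithms, with no restriction on the size of the networks.
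\end{abstract}
\maketitle

\section{Introduction}
The Monge-Amp\`ere equation $\det D^2u=f$ prescribes the volume distortion of the gradient of a convex function, and for this reason it is central to convex geometry and optimal transport. We are concerned with the Dirichlet problem
\begin{align}\label{prob}
\left\{
\begin{array}{ll}
\det D^2u=\mu &\quad\text{in }\Omega,\\[3pt]
\phantom{\det D^2}u=g &\quad\text{on }\partial\Omega,
\end{array}
\right.
\end{align}
where $\Omega\subset\R^n$, $n\ge2$, is open, bounded and convex, $\mu$ is a finite nonnegative Borel measure, and $g$ is the trace of a convex function in $C(\bar\Omega)$. The equation is understood in the sense of Alexandrov, as $Mu=\mu$, where $Mu$ is the Monge-Amp\`ere measure of $u$.

Nystr\"om and Vestberg \cite{NV} proposed to approximate $u$ by an input convex neural network $v$. In their experiments the method copes with singular, discontinuous and noisy source functions. For $\mu=f\d x$ they also proved that
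\begin{align}\label{NVbound}
\norm{u-v}_{L^\infty(\Omega)}\le\sup_{\partial\Omega}|v-g|+C(n,\Omega)\norm{\det D^2v-f}_{L^\infty(\Omega)}^{1/n},
\end{align}
and they asked for improved error estimates requiring fewer evaluations.

The right-hand side of \eqref{NVbound} need not be small when the error is. If $u=|x|^2/2$ and $v=u+\frac12r^2\sin(x_1/r)$, then the error is of order $r^2$, while every $L^p$ norm of the residual is of order one. For a linear uniformly elliptic equation one would measure the residual in a negative norm. For \eqref{prob} the linearized operator depends on the unknown solution and can degenerate arbitrarily, so the linear theory gives no guidance. This leads to a basic question: can the size of $u-v$ be read off from $v$ and the data?

In this paper we show that it can. For an ellipsoid $E$, let $\norm{\nu}_E$ be the norm of a measure $\nu$ acting on normalized $C^2$ functions supported in $E$. Let $\tau_v(E)$ be the uniform distance from $v$ to the affine functions on the concentric ellipsoid $2E$. Let $\eta(v)$ be the least $\varepsilon$ such that $|v-g|\le\varepsilon$ on $\partial\Omega$ and
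\begin{align*}
|E|\,\norm{Mv-\mu}_E\le\varepsilon\big(\varepsilon+\tau_v(E)\big)^{n-1}\quad\text{whenever }2E\subset\Omega.
\end{align*}
Our main result, Theorem \ref{thm:main}, states that every convex $v\in C(\bar\Omega)$ with $Mv(\Omega)<\infty$ satisfies
\begin{align}\label{intro:main}
c_n\,\eta(v)\le\norm{u-v}_{L^\infty(\Omega)}\le C_n\,\eta(v)\log^{3n+6}\Big(e+\frac{\Theta}{\eta(v)}\Big),
\end{align}
where
\begin{align}\label{Theta}
\Theta:=\big(|\Omega|\,(\mu(\Omega)+Mv(\Omega))\big)^{1/n}.
\end{align}
The right-hand side $\mu$ may vanish on open sets or have atoms, and $u$ and $v$ may have creases and flat pieces. For a network, the depth, the width and the weights enter only through the logarithm of $Mv(\Omega)$. At least one logarithm is necessary in \eqref{intro:main}.

We proceed as follows. Section \ref{sec:prelim} collects the results we use and reviews earlier work. In Section \ref{sec:residual} we introduce the estimator and a family of ellipsoids adapted to a convex function. Section \ref{sec:linear} contains the core of the argument, an estimate for the linearized equation which is independent of ellipticity. In Section \ref{sec:error} we prove \eqref{intro:main}, in a stronger form involving finitely many tests. In Section \ref{sec:networks} we use $\eta$ as a loss function and determine the effect of noise. Section \ref{sec:summary} contains our conclusions, and a probabilistic lemma is proved in Appendix \ref{app}.

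\section{Preliminaries: the Monge-Amp\`ere equation, earlier work, networks}\label{sec:prelim}
Unless otherwise stated, $c$ and $C$ are positive constants depending only on $n$. The open unit ball is denoted by $B$, repeated indices are summed, and we identify an absolutely continuous measure with its density.

\subsection{The Monge-Amp\`ere equation}
For convex $v$ and a Borel set $A$ one defines $Mv(A):=|\partial v(A)|$. Problem \eqref{prob} has exactly one convex solution $u\in C(\bar\Omega)$, and locally uniform convergence of convex functions implies weak convergence of their Monge-Amp\`ere measures, see \cite{F,Ha}. If $T$ is an invertible affine map, then
\begin{align}\label{affine}
M(v\circ T)(A)=|\det T|\,Mv(T(A)).
\end{align}
The cofactor matrix of the Hessian of a smooth function is divergence free.

We use the Alexandrov-Bakelman-Pucci estimate \cite[Section 9.1]{GT} in two forms. If $U$ is open and bounded, $w\in C^2(U)\cap C(\bar U)$, and $Z$ is a positive definite matrix field, then
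\begin{align}
\sup_Uw&\le\sup_{\partial U}w+C\diam(U)\Big(\int_{\{D^2w\le0\}}|\det D^2w|\d x\Big)^{1/n},\label{abp1}\\
\sup_Uw&\le\sup_{\partial U}w+C\diam(U)\Big(\int_U\frac{|Z^{ij}w_{ij}|^n}{\det Z}\d x\Big)^{1/n}.\label{abp2}
\end{align}
We also need the following two theorems. The first is contained in \cite[Theorems 1.1 and 7.1]{CNS}, a subsolution being obtained by solving with the right-hand side $\sup F$. The second is an affine invariant form of \cite[Theorem 5.14]{LV}.

\begin{thm}\label{thm:cns}
Let $\Omega$ be smooth, bounded and uniformly convex, and let $g\in C^\infty(\bar\Omega)$. Let $F\in C^\infty(\bar\Omega\times\R)$ lie between two positive constants and be nondecreasing in the last variable. Then there is a unique convex $\zeta\in C^\infty(\bar\Omega)$ with $\det D^2\zeta=F(x,\zeta)$ in $\Omega$ and $\zeta=g$ on $\partial\Omega$.
\end{thm}

\begin{thm}\label{thm:lv}
There is $C_0=C_0(n)\ge1$ such that every log-concave probability density $\pi$ on $\R^n$, with barycenter $y$ and covariance matrix $\Sigma$, satisfies $\pi\ge e^{-C_0}\sup\pi$ on $y+\frac19\Sigma^{1/2}B$.
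\end{thm}

\subsection{Error estimates for the Monge-Amp\`ere equation}
In \cite{NV} the bound \eqref{NVbound} is evaluated on a covering of $\Omega$, using bounds on three derivatives of the network. V\'azquez, Lu and Nowicki \cite{VLN} carry out such a certification with interval arithmetic. Gallistl and Tran \cite{GaT} obtain guaranteed upper bounds for the uniform error from integral norms of the residual, and error indicators for a least-squares method are studied in \cite{CPP}. For linear elliptic problems, loss functions which reflect the error are developed in \cite{BDPS}.

On the analytic side, the closest work is that of Cui, Gu, Le, Wang and Zhou \cite{CGLWZ}. They prove a stability estimate in a negative norm for uniformly nondegenerate equations on smooth uniformly convex domains. Sharp estimates in terms of the total variation of the residual are given in \cite{JTX}. Rates for particular perturbations of the right-hand side are proved in \cite{JLTT,NZ}. For optimal transport, see \cite{GHO} for a multiscale linearization around Lebesgue measure, and \cite{GMS,LM} for the stability and the empirical convergence of potentials. None of these works gives matching upper and lower bounds for the error of an arbitrary convex approximation of \eqref{prob}.

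Several ingredients of our proof have a history. The sets $K_t(x)$ below are Macbeath regions \cite{Mac}, whose covering properties go back to \cite{ELR}. The function $\psi$ in Lemma \ref{lem:packing} is a weighted entropic barrier \cite{BE}. Solutions of auxiliary Monge-Amp\`ere equations are used as test functions in \cite{Serre} and are attached to level sets in \cite{GPT}. Our auxiliary equation is a smoothed, nonlinear form of partial balayage \cite{GS}, and the level set inequality it yields is the one defining weak-$L^\infty$ in \cite{BDS}.

\subsection{Input convex networks}\label{subsec:icnn}
An input convex network \cite{AXK} is computed by layers $y_{j+1}=S(W_jy_j+L_jx+b_j)$, followed by a layer of the same form without activation. The matrices $W_j$ have nonnegative entries and, as in \cite{NV}, $S(s)=\log(1+e^s)$ acts componentwise. The resulting function $v$ is convex, and $Mv(\Omega)\le|B|\sup_\Omega|\nabla v|^n$.

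For each $M_0>\mu(\Omega)$, the solution $u$ is a uniform limit of such networks with $Mv(\Omega)\le M_0$. To see this, assume that $0\in\Omega$. For $a<1$ the function $u(a\,\cdot)$ is convex in a neighborhood of $\bar\Omega$, and its Monge-Amp\`ere measure gives $\bar\Omega$ mass at most $\mu(\Omega)$. It is a locally uniform limit of functions $\max\{\ell_1,\dots,\ell_k\}$ with $\ell_j$ affine. As observed in \cite{CSZ}, such a maximum equals $y_{k-1}+\ell_k$, where $y_0=0$ and $y_j=(y_{j-1}+\ell_j-\ell_{j+1})_+$. Finally, $S(bs)/b\to s_+$ uniformly as $b\to\infty$. The claim follows from weak convergence of the measures, on letting $a\to1$.

\section{Testing the residual on ellipsoids}\label{sec:residual}

\subsection{The estimator}
An ellipsoid is a set $E=T(B)$ with $T$ invertible and affine, and we write $aE:=T(aB)$. For a signed measure $\nu$ and a bounded convex function $v$ on $2E$ we put
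\begin{align*}
\D(E)&:=\{\varphi\in C_c^2(E):\ |D^2(\varphi\circ T)|\le1\},\\
\norm{\nu}_E&:=\sup_{\varphi\in\D(E)}\Big|\int\varphi\d\nu\Big|,\qquad\tau_v(E):=\inf_{\ell\text{ affine}}\ \sup_{2E}|v-\ell|.
\end{align*}
Matrices carry the operator norm, so $\D(E)$ does not depend on the choice of $T$. If $\varphi\in\D(E)$, then $\varphi\circ T$ and its gradient are bounded by one. In particular $\norm{\nu}_E\le|\nu|(E)$.

\begin{defn}
Let $v\in C(\bar\Omega)$ be convex with $Mv(\Omega)<\infty$, and let $\mu$ be a finite signed measure on $\Omega$. We denote by $\eta(v;\mu)$ the infimum of all $\varepsilon>0$ such that $|v-g|\le\varepsilon$ on $\partial\Omega$ and
\begin{align}\label{def:eta}
|E|\,\norm{Mv-\mu}_E\le\varepsilon\big(\varepsilon+\tau_v(E)\big)^{n-1}
\end{align}
for all ellipsoids $E$ with $2E\subset\Omega$. When $\mu$ is the right-hand side of \eqref{prob} we write $\eta(v)$.
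\end{defn}

By \eqref{affine}, both sides of \eqref{def:eta}, and the number $\Theta$, are invariant under affine changes of variables. The form of \eqref{def:eta} is dictated by the next lemma.

\begin{lem}\label{lem:local}
If $u$ and $v$ are bounded convex functions on $2E$, then
\begin{align}
|E|\,Mv(E)&\le C\tau_v(E)^n,\label{mass}\\
|E|\,\norm{Mv-Mu}_E&\le C\sup_E|v-u|\,\big(\tau_u(E)+\tau_v(E)\big)^{n-1}.\label{eff}
\end{align}
\end{lem}
\begin{proof}
We may assume that $E=B$. The set $\partial v(B)$ lies in a ball of radius $C\tau_v(B)$, which gives \eqref{mass}. Let $\tau:=\tau_u(B)+\tau_v(B)$, which we may assume to be positive. By mollification it is enough to prove \eqref{eff} for smooth convex functions which are within $\tau$ of affine functions on $\frac32B$. Let $U_s$ be the cofactor matrix of the Hessian of $u_s:=(1-s)u+sv$. For $\varphi\in\D(B)$, two integrations by parts give
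\begin{align}\label{parts}
\int\varphi\,(\det D^2v-\det D^2u)\d x=\int_0^1\!\!\int_B(v-u)\,U_s^{ij}\varphi_{ij}\d x\d s.
\end{align}
We have $|U_s^{ij}\varphi_{ij}|\le\tr U_s\le\tau^{-1}\det(D^2u_s+\tau I)$. The gradient of $u_s+\tau|x|^2/2$ maps $B$ into a ball of radius $C\tau$, so the integral of the last determinant over $B$ is at most $C\tau^n$.
\end{proof}

\subsection{Ellipsoids adapted to a convex function}
Let $z$ be convex on a bounded open convex set $\Omega$. For $x\in\Omega$ and $t>0$ we define
\begin{align*}
K_t(x):=\{y\in\R^n:\ x\pm y\in\Omega,\ \ z(x+y)+z(x-y)-2z(x)<t\}.
\end{align*}
This is a bounded, open, symmetric convex set. Let $J_t(x)$ be its John ellipsoid, so that $J_t(x)\subset K_t(x)\subset\sqrt nJ_t(x)$, and put
\begin{align*}
E_t(x):=x+\tfrac1{32}J_t(x).
\end{align*}
Note that $4E_t(x)\subset x+\frac18K_t(x)$. We add a superscript $z$ when the function has to be specified.

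\begin{lem}\label{lem:geometry}
The following statements hold.
\begin{enumerate}
\item[(i)] If $t\le s$, then $K_t(x)\subset K_s(x)\subset\frac stK_t(x)$. If $\ell$ is a supporting affine function of $z$ at $x$, then $0\le z-\ell<t$ on $x+K_t(x)$. In particular $\tau_z(E_t(x))\le t$.
\item[(ii)] If $y\in x+\frac18K_t(x)$, then $\frac14K_t(x)\subset K_t(y)\subset4K_t(x)$.
\item[(iii)] For each $t>0$ there are ellipsoids $E_{t,i}=E_t(x_{t,i})$ and nonnegative functions $\chi_{t,i}\in C\D(E_{t,i})$ with $\sum_i\chi_{t,i}=1$ in $\Omega$, which have the following property. If $x\in\Omega$ and $t/2\le s\le2t$, then $x+\frac18K_s(x)$ meets at most $C$ of the ellipsoids $4E_{t,i}$, and for each of these $cK_s(x)\subset J_t(x_{t,i})\subset CK_s(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
The second difference defining $K_t(x)$ is convex in $y$, vanishes at $y=0$, and is the sum of the nonnegative numbers $(z-\ell)(x\pm y)$. This gives (i).

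Suppose that $y\in x+\frac12K_t(x)$ and $y'\in\frac12K_t(x)$. Then $y\pm y'\in x+K_t(x)$, so (i) gives $y'\in K_{2t}(y)\subset2K_t(y)$. Thus $\frac14K_t(x)\subset K_t(y)$. If $y\in x+\frac18K_t(x)$, it follows that $x\in y+\frac12K_t(y)$, and we may exchange $x$ and $y$. This proves (ii).

For (iii), let $a:=(17\cdot64\sqrt n)^{-1}$ and choose a maximal disjoint family of sets $x_{t,i}+aK_t(x_{t,i})$. For $x\in\Omega$, the set $x+aK_t(x)$ meets one of them. Applying (ii) at a common point gives $K_t(x)\subset16K_t(x_{t,i})$, and hence $x\in x_{t,i}+17aK_t(x_{t,i})\subset\frac12E_{t,i}$. So the ellipsoids $\frac12E_{t,i}$ cover $\Omega$.

If $x+\frac18K_s(x)$ meets $4E_{t,i}$, then (i), and (ii) at a common point, give the asserted inclusions. The corresponding disjoint sets $x_{t,i}+aK_t(x_{t,i})$ lie in $x+CK_s(x)$ and have volume at least $c|K_s(x)|$, so their number is bounded. Finally, fix a nonnegative $b\in C_c^\infty(B)$ equal to one on $\frac12B$, let $b_i$ be its affine transplant to $E_{t,i}$, and put $\chi_{t,i}:=b_i/\sum_kb_k$. The denominator is at least one, and on $E_{t,i}$ it involves a bounded number of comparable ellipsoids. This gives the derivative bounds.
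\end{proof}

We call a family $\{E_{t,i}\}_i$ as in (iii) a \emph{cover adapted to $z$ at height $t$}. It is locally finite, and the ellipsoids $4E_{t,i}$ have bounded overlap.

\section{The linearized equation}\label{sec:linear}
Throughout this section $\Omega\subset nB$ is smooth and uniformly convex, and $z\in C^\infty(\bar\Omega)$ has a positive definite Hessian with cofactor matrix $Z$. We write
\begin{align*}
m:=\det D^2z,\qquad\mathcal Lw:=Z^{ij}w_{ij}=\partial_i(Z^{ij}w_j).
\end{align*}
These assumptions are qualitative, and no constant will depend on them. We fix a cover adapted to $z$ at each height. We also fix $\varepsilon>0$, $\kappa\ge1$ and $\nu\in C^\infty(\bar\Omega)$ such that
\begin{align}\label{hyp}
|\nu|\le\kappa m,\qquad|E_t(x)|\,\norm{\nu}_{E_t(x)}\le\varepsilon t^{n-1}\quad\text{for all }x\in\Omega,\ t\ge\varepsilon.
\end{align}
Our aim is to show that the solution of $\mathcal Lw=\nu$ with zero boundary values is not much larger than $\kappa\varepsilon$. We test the equation with differences of convex functions, since convexity controls their second differences in any geometry.

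\subsection{Differences of convex functions as test functions}
Let $\zeta\in C^\infty(\bar\Omega)$ be convex, and suppose that
\begin{align}\label{phi}
\phi:=z-\zeta\ge0\ \text{ in }\Omega,\qquad\phi=0\ \text{ on }\partial\Omega,\qquad\det D^2\zeta\le2m.
\end{align}
For $y\in K_t(x)$ we have $\phi(x+y)+\phi(x-y)-2\phi(x)\le t$, and therefore
\begin{align}\label{harnack}
\phi\le2\phi(x)+t\quad\text{on }x+K_t(x).
\end{align}
We call the index $(t,i)$ \emph{active} if $\phi(x_{t,i})\ge(2C_0+4)t$, with $C_0$ from Theorem \ref{thm:lv}. At each height there are finitely many active indices. We put
\begin{align*}
\omega_{t,i}:=t+\sup_{x\in2E_{t,i}}\big(\zeta(x)-\zeta(x_{t,i})-\nabla\zeta(x_{t,i})\cdot(x-x_{t,i})\big).
\end{align*}

\begin{lem}\label{lem:packing}
For every $t>0$,
\begin{align*}
S_t:=\sum_{i:\ (t,i)\text{ active}}\frac{\omega_{t,i}\,t^{n-1}}{|E_{t,i}|}\le C\,m(\{\phi>t\}).
\end{align*}
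\end{lem}
\begin{proof}
Define
\begin{align*}
\Psi(p):=t\log\int_\Omega e^{(p\cdot x-z(x))/t}\d x,\qquad p\in\R^n.
\end{align*}
The integrand is proportional to a log-concave probability density, whose barycenter is $y=\nabla\Psi(p)$ and whose covariance matrix is $\Sigma=tD^2\Psi(p)$. For each $y\in\Omega$ the function $\Psi(p)-p\cdot y$ is coercive, so $\nabla\Psi$ is a diffeomorphism onto $\Omega$. The Legendre transform $\psi$ of $\Psi$ is therefore smooth and convex in $\Omega$, with $\nabla\psi(y)=p$ and $D^2\psi(y)=t\Sigma^{-1}$.

By Theorem \ref{thm:lv}, the set $y+\frac19\Sigma^{1/2}B$ lies in $\Omega$, and on this set $z(x)-p\cdot x$ exceeds its infimum over $\Omega$ by at most $C_0t$. Consequently
\begin{align}\label{almost}
z(x)\ge z(y)+\nabla\psi(y)\cdot(x-y)-C_0t\quad\text{for all }x\in\bar\Omega,
\end{align}
and $\frac19\Sigma^{1/2}B\subset K_{3C_0t}(y)\subset3C_0K_t(y)$.

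Write $4E_{t,i}=T(B)$. The last inclusion and Lemma \ref{lem:geometry}(ii) show that $D^2(\psi\circ T)\ge ctI$ on $B$. Let $\xi\ge0$ be $\zeta\circ T$ minus its tangent plane at the origin. Convexity gives $\partial_r\xi\ge\xi$ on $\partial B$, and $\xi$ is subharmonic, so
\begin{align*}
\int_B\Delta\xi\d x\ge\int_{\partial B}\xi\d S\ge c\sup_{\frac12B}\xi.
\end{align*}
Since $\det(D^2\xi+ctI)\ge(ct)^n+(ct)^{n-1}\Delta\xi$, we obtain from \eqref{affine} that
\begin{align}\label{lowermass}
M(\zeta+\psi)(4E_{t,i})\ge c\,\frac{\omega_{t,i}\,t^{n-1}}{|E_{t,i}|}.
\end{align}
If $y\in4E_{t,i}$, then $x_{t,i}\in y+K_t(y)$. Hence \eqref{harnack} shows that $4E_{t,i}\subset U:=\{\phi>(C_0+1)t\}$ when $(t,i)$ is active. By \eqref{lowermass} and bounded overlap, $S_t\le CM(\zeta+\psi)(U)$.

Now let $y\in U$ and $q:=\frac12\nabla(\zeta+\psi)(y)$. If $x\in\bar\Omega$ and $\phi(x)\le t$, then \eqref{almost} and the convexity of $\zeta$ give
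\begin{align*}
\zeta(x)\ge\frac{\zeta(x)+z(x)-t}2\ge\zeta(y)+q\cdot(x-y)+\frac{\phi(y)-(C_0+1)t}2>\zeta(y)+q\cdot(x-y).
\end{align*}
Thus the minimum of $\zeta(x)-q\cdot x$ over $\bar\Omega$ is attained in the open set $\{\phi>t\}$, and $q\in\nabla\zeta(\{\phi>t\})$. It follows that $M(\zeta+\psi)(U)\le2^nM\zeta(\{\phi>t\})\le2^{n+1}m(\{\phi>t\})$.
\end{proof}

\begin{lem}\label{lem:testing}
If \eqref{hyp} and \eqref{phi} hold, then
\begin{align*}
\Big|\int_\Omega\phi\,\nu\d x\Big|\le C\varepsilon\Big(\kappa+\log\Big(e+\frac{\sup\phi}{\varepsilon}\Big)\Big)\int_\Omega\min\{1,\phi/\varepsilon\}\d m.
\end{align*}
\end{lem}
\begin{proof}
Denote the last integral by $I$. We use the heights $t=2^j\varepsilon$, $j\ge0$. For these, Lemma \ref{lem:packing} gives $S_t\le CI$.

If $(t,i)$ is active, let $\ell_{t,i}$ be the first order Taylor polynomial of $\phi$ at $x_{t,i}$. Otherwise let $\ell_{t,i}:=0$. Put $d_{t,i}:=\sup_{2E_{t,i}}|\phi-\ell_{t,i}|$. By Lemma \ref{lem:geometry}(i) and \eqref{harnack},
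\begin{align}\label{d}
d_{t,i}\le\omega_{t,i}\ \text{ if $(t,i)$ is active},\qquad d_{t,i}\le Ct\ \text{ otherwise}.
\end{align}
The function $P_t:=\sum_i\chi_{t,i}\ell_{t,i}$ vanishes for $t>\sup\phi$. Thus
\begin{align}\label{telescope}
\phi=(\phi-P_\varepsilon)+\sum_t(P_t-P_{2t}),
\end{align}
with at most $C\log(e+\sup\phi/\varepsilon)$ nonzero terms.

We have $\phi-P_\varepsilon=\sum_i\chi_{\varepsilon,i}(\phi-\ell_{\varepsilon,i})$. The inactive terms add up to a function between $0$ and $C\min\{\phi,\varepsilon\}$. For the active terms we use that $|\nu|(E_{\varepsilon,i})\le C\kappa\varepsilon^n/|E_{\varepsilon,i}|$, by \eqref{hyp} and \eqref{mass}. Therefore
\begin{align}\label{fine}
\int_\Omega|\phi-P_\varepsilon|\,|\nu|\d x\le C\kappa\varepsilon(I+S_\varepsilon)\le C\kappa\varepsilon I.
\end{align}

Next,
\begin{align*}
P_t-P_{2t}=\sum_{i,k}F_{ik},\qquad F_{ik}:=\chi_{t,i}\,\chi_{2t,k}\,(\ell_{t,i}-\ell_{2t,k}).
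\end{align*}
If $F_{ik}\ne0$, then at least one of the two indices is active and the two ellipsoids have a common point $y$. By Lemma \ref{lem:geometry}(iii) they are comparable, so $y+cJ_t(x_{t,i})\subset2E_{t,i}\cap2E_{2t,k}$. On this set the affine function $\ell_{t,i}-\ell_{2t,k}$ is bounded by $d_{t,i}+d_{2t,k}$. Hence $F_{ik}\in C(d_{t,i}+d_{2t,k})\D(E_{t,i})$, and \eqref{hyp} gives
\begin{align*}
\Big|\int F_{ik}\,\nu\d x\Big|\le C\varepsilon\,\frac{(d_{t,i}+d_{2t,k})\,t^{n-1}}{|E_{t,i}|}.
\end{align*}
By \eqref{d}, the number $d$ of an inactive index is at most $C$ times the number $\omega$ of its active partner. Moreover, each index occurs in at most $C$ nonzero terms. We conclude that
\begin{align*}
\Big|\int(P_t-P_{2t})\,\nu\d x\Big|\le C\varepsilon(S_t+S_{2t})\le C\varepsilon I.
\end{align*}
Together with \eqref{telescope} and \eqref{fine}, this proves the lemma.
\end{proof}

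\subsection{A uniform estimate}
We now construct $\zeta$. We add a small proportion of Monge-Amp\`ere mass on a superlevel set of $w$, and remove a smaller proportion wherever $\zeta$ has dropped below $z$. Conservation of mass then confines $\phi$ to a set comparable in measure to the superlevel set.

\begin{prop}\label{prop:linear}
Assume \eqref{hyp}, suppose that $m(\Omega)\le\Theta^n$, and put $L:=\log(e+\Theta/\varepsilon)$. If $w\in C^\infty(\bar\Omega)$ satisfies $\mathcal Lw=\nu$ in $\Omega$ and $w=0$ on $\partial\Omega$, then
\begin{align*}
\norm{w}_{L^\infty(\Omega)}\le C\varepsilon(\kappa+L)L^2.
\end{align*}
\end{prop}
\begin{proof}
Let $h:=\norm{w}_{L^\infty(\Omega)}$. Changing the signs of $w$ and $\nu$ if necessary, we may assume that $h=\sup w$. Fix $k\ge0$ and $0<\theta\le1/4$, put $A_k:=\{w>k\}$, and let $\chi\in C_c^\infty(A_k)$ with $0\le\chi\le1$. By Theorem \ref{thm:cns} there is a convex $\zeta\in C^\infty(\bar\Omega)$, equal to $z$ on $\partial\Omega$, such that
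\begin{align*}
\det D^2\zeta=\rho\,m,\qquad\rho:=1+\theta(\chi-\beta),\qquad\beta:=\tfrac12\tanh\frac{z-\zeta}{\varepsilon}.
\end{align*}
Let $\phi:=z-\zeta$. At a negative minimum of $\phi$ we would have both $D^2\zeta\le D^2z$ and $\rho>1$, which is impossible. Hence \eqref{phi} holds and $0\le\beta\le1/2$. Where $D^2\phi\le0$ we have $0\le-D^2\phi\le D^2\zeta$, so \eqref{abp1} gives $\sup\phi\le C\Theta$.

\emph{Step 1: the mass balance.} Let $G(s):=\int_\Omega\det D^2(z-s\phi)\d x$ for $0\le s\le1$. Let $Z_s$ be the corresponding cofactor matrix and $\mathbf n$ the outer unit normal. The divergence theorem gives
\begin{align*}
G'(s)=-\int_\Omega Z_s^{ij}\phi_{ij}\d x=\int_{\partial\Omega}|\nabla\phi|\,Z_s^{ij}\mathbf n_i\mathbf n_j\d S.
\end{align*}
Here $Z_s^{ij}\mathbf n_i\mathbf n_j$ is the determinant of the restriction of $D^2z-sD^2\phi$ to the tangent space of $\partial\Omega$. On that space $-D^2\phi$ equals $|\nabla\phi|$ times the second fundamental form, which is nonnegative since $\Omega$ is convex. Thus $G'$ is nonnegative and nondecreasing, and
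\begin{align}\label{balance}
0\le-\int_\Omega\mathcal L\phi\d x=G'(0)\le G(1)-G(0)=\theta\int_\Omega(\chi-\beta)\d m.
\end{align}
In particular $\int\beta\d m\le m(A_k)$. As $\min\{1,\phi/\varepsilon\}\le4\beta$, Lemma \ref{lem:testing} yields
\begin{align}\label{tested}
\Big|\int_\Omega\phi\,\nu\d x\Big|\le C\varepsilon(\kappa+L)\,m(A_k).
\end{align}

\emph{Step 2: the linearization error.} The eigenvalues $\lambda_j$ of $(D^2z)^{-1}D^2\zeta$ are positive and their product is $\rho$. Hence
\begin{align*}
-\mathcal L\phi=m\sum_j(\lambda_j-1)\ge m\log\rho\ge m\big((\rho-1)-(\rho-1)^2\big).
\end{align*}
So $R:=-\mathcal L\phi-(\rho-1)m$ satisfies $R\ge-(\rho-1)^2m$, while $\int R\d x\le0$ by \eqref{balance}. Since $|\chi-\beta|\le1$, it follows that
\begin{align}\label{R}
\int_\Omega|R|\d x\le2\theta^2\int_\Omega(\chi-\beta)^2\d m\le4\theta^2m(A_k).
\end{align}

\emph{Step 3: decay of the level sets.} Both $w$ and $\phi$ vanish on $\partial\Omega$, so $\int w\,\mathcal L\phi\d x=\int\phi\,\nu\d x$. By \eqref{tested} and \eqref{R},
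\begin{align*}
\theta\int_\Omega w(\chi-\beta)\d m\le\big(C\varepsilon(\kappa+L)+4\theta^2h\big)m(A_k).
\end{align*}
We bound the integral from below. Using first \eqref{balance} and $k\ge0$, and then the fact that $(w-k)(\chi-\beta)\ge0$ outside $A_k$, we get
\begin{align*}
\int_\Omega w(\chi-\beta)\d m\ge\int_\Omega(w-k)(\chi-\beta)\d m\ge\int_{A_k}(w-k)(\chi-\tfrac12)\d m.
\end{align*}
Letting $\chi$ increase to the indicator function of $A_k$, we arrive at
\begin{align*}
\int_{A_k}(w-k)\d m\le b\,m(A_k),\qquad b:=C\varepsilon(\kappa+L)/\theta+8\theta h.
\end{align*}
This holds for all $k\ge0$, and implies $m(A_{k+2b})\le\frac12m(A_k)$. Therefore $m(A_k)\le\varepsilon^n$ for some $0\le k\le CLb$.

Finally, $\det Z=m^{n-1}$ and $|\nu|\le\kappa m$. Applying \eqref{abp2} on $A_k$, if this set is nonempty, gives $h\le k+C\kappa\varepsilon$. Altogether,
\begin{align*}
h\le C\varepsilon(\kappa+L)L/\theta+CL\theta h.
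\end{align*}
We take $\theta=c/L$ with $c$ small and absorb the last term.
\end{proof}

\section{Estimating the error}\label{sec:error}
We return to an arbitrary bounded open convex set $\Omega$. In this section $u$ is the solution of \eqref{prob}, $v\in C(\bar\Omega)$ is convex with $Mv(\Omega)<\infty$, and $\Theta$ is given by \eqref{Theta}.

\subsection{A finite number of tests}
Given a tolerance $\varepsilon>0$, choose covers $\{E_{t,i}\}_i$ adapted to $v$ at the heights $t=2^j\varepsilon$, $j\ge0$. They depend only on $v$ and $\Omega$. Consider the conditions
\begin{align}\label{tests}
\sup_{\partial\Omega}|v-g|\le\varepsilon,\qquad|E_{t,i}|\,\norm{Mv-\mu}_{E_{t,i}}\le\varepsilon t^{n-1}\quad\text{for all }(t,i).
\end{align}
The condition on $E_{t,i}$ holds automatically unless
\begin{align}\label{nontrivial}
|E_{t,i}|\,(Mv+\mu)(E_{t,i})>\varepsilon t^{n-1}.
\end{align}

\begin{thm}\label{thm:finite}
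At most $C(\Theta/\varepsilon)^{n/2}$ indices satisfy \eqref{nontrivial}. If $\norm{u-v}_{L^\infty(\Omega)}\le c\varepsilon$, then \eqref{tests} holds. Conversely, if \eqref{tests} holds, then
\begin{align}\label{upper}
\norm{u-v}_{L^\infty(\Omega)}\le C\varepsilon\log^{3n+6}(e+\Theta/\varepsilon).
\end{align}
\end{thm}
\begin{proof}
By bounded overlap and the Cauchy-Schwarz inequality,
\begin{align*}
\sum_i\big(|E_{t,i}|\,(Mv+\mu)(E_{t,i})\big)^{1/2}\le C\Theta^{n/2}.
\end{align*}
So at most $C\Theta^{n/2}(\varepsilon t^{n-1})^{-1/2}$ indices of height $t$ satisfy \eqref{nontrivial}. Summing over $t$ proves the first statement. The second follows from \eqref{eff}, since $\tau_v(E_{t,i})\le t$ and $\tau_u(E_{t,i})\le t+c\varepsilon$.

Now assume \eqref{tests} and put $\nu:=\mu-Mv$. By affine invariance and John's lemma we may assume that $B\subset\Omega\subset nB$. Replacing $\Theta$ by $C\Theta+\varepsilon$ affects only the constant in \eqref{upper}. We may therefore assume that $\varepsilon\le\Theta$ and $(\mu+Mv)(\Omega)<\Theta^n$. Let $L:=\log(e+\Theta/\varepsilon)$.

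\emph{Step 1: smoothing.} There is $d>0$ such that every ellipsoid $E\subset nB$ with $|E|>(\varepsilon/\Theta)^n$ contains the concentric ball of radius $d$. Choose a smooth uniformly convex domain $\Omega'\Subset\Omega$ such that $|u-v|\le2\varepsilon$ on $\bar\Omega\setminus\Omega'$ and every point of $\Omega$ is at distance less than $d$ from $\Omega'$.

Let $\tilde u$ and $\tilde v$ be obtained from $u$ and $v$ by mollifying at scale $\delta$ and adding $\delta|x|^2$, and put $\tilde\nu:=M\tilde u-M\tilde v$. For small $\delta$ we have
\begin{gather}
|\tilde u-u|+|\tilde v-v|\le\varepsilon\ \text{ on }\bar\Omega',\qquad(M\tilde u+M\tilde v)(\Omega')\le\Theta^n,\notag\\
|E|\,\norm{\tilde\nu-\nu}_E\le\varepsilon^n\quad\text{whenever }2E\subset\Omega'.\label{smoothing}
\end{gather}
The mass bound follows from weak convergence. The last bound follows from \eqref{eff}, applied to the pairs $u,\tilde u$ and $v,\tilde v$.

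\emph{Step 2: changing the reference function.} Let $\varepsilon\le\varepsilon'\le H$, and let $z$ be convex on $\Omega'$ with $|z-v|\le H$. We claim that there is $C_1=C_1(n)\ge1$ such that every ellipsoid $E=E^z_t(x)$, formed in $\Omega'$ with $t\ge\varepsilon'$, satisfies
\begin{align}\label{transfer}
|E|\,\norm{\tilde\nu}_E\le C_1\varepsilon\,(H/\varepsilon')^{n+1}\,t^{n-1}.
\end{align}
By \eqref{smoothing} it suffices to prove this for $\nu$. If $|E|\le(\varepsilon/\Theta)^n$, then $|E|\norm{\nu}_E\le\varepsilon^n$ and we are done. Otherwise $x+dB\subset\Omega'$. In this case $x+y\in\Omega$ implies $x+y/2\in\Omega'$. Indeed, $x+y=x'+y'$ with $x'\in\Omega'$ and $|y'|<d$, and $x+y/2$ is the midpoint of $x'$ and $x+y'$.

Let $s$ be the smallest number of the form $2^j\varepsilon$ with $s\ge t+4H$. Then $s/t\le10H/\varepsilon'$. The second differences of $z$ and $v$ differ by at most $4H$, so
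\begin{align*}
K_t^z(x)\subset K_s^v(x)\subset2K^z_{2s}(x)\subset\frac{4s}tK_t^z(x),
\end{align*}
where $K^v_s(x)$ is formed in $\Omega$. In particular $E\subset x+\frac18K^v_s(x)$.

Given $\varphi\in\D(E)$, write $\varphi=\sum_k\chi_{s,k}\varphi$, using the partition of unity adapted to $v$ at height $s$. By Lemma \ref{lem:geometry}(iii) and the inclusions above, there are at most $C$ nonzero terms. Each belongs to $C(s/t)^2\D(E_{s,k})$, and $|E_{s,k}|\ge c|E|$. Now \eqref{tests} gives
\begin{align*}
|E|\,\norm{\nu}_E\le C(s/t)^2\varepsilon s^{n-1}=C\varepsilon(s/t)^{n+1}t^{n-1},
\end{align*}
which proves \eqref{transfer}.

\emph{Step 3: a path from $\tilde v$ to $\tilde u$.} For $0\le s\le1$, let $z_s\in C^\infty(\bar\Omega')$ be the convex solution of
\begin{align*}
\det D^2z_s=m_s:=(1-s)\det D^2\tilde v+s\det D^2\tilde u\ \text{ in }\Omega',\qquad z_s=(1-s)\tilde v+s\tilde u\ \text{ on }\partial\Omega'.
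\end{align*}
Thus $z_0=\tilde v$ and $z_1=\tilde u$. By the implicit function theorem and Schauder theory, $s\mapsto z_s$ is continuously differentiable with values in $C^{2,\alpha}(\bar\Omega')$. Its derivative $\dot z_s$ is smooth and satisfies
\begin{align*}
Z_s^{ij}(\dot z_s)_{ij}=\tilde\nu\ \text{ in }\Omega',\qquad|\dot z_s|\le3\varepsilon\ \text{ on }\partial\Omega',
\end{align*}
where $Z_s$ is the cofactor matrix of $D^2z_s$. We also have $|\tilde\nu|\le\kappa_sm_s$, with $\kappa_s:=1/\min\{s,1-s\}$. Hence \eqref{abp2} gives
\begin{align}\label{crude}
|\dot z_s|\le3\varepsilon+C\kappa_s^{1-1/n}\Theta.
\end{align}

Let $A\ge1$ be a constant to be chosen, and set
\begin{align*}
\varepsilon':=C_1\varepsilon(AL^3)^{n+1},\qquad H:=AL^3\varepsilon'.
\end{align*}
With this choice the right-hand side of \eqref{transfer} equals $\varepsilon't^{n-1}$. So whenever $|z_s-v|\le H$ in $\Omega'$, hypothesis \eqref{hyp} holds for $z_s$, $\tilde\nu$, $\varepsilon'$ and $\kappa_s$. Subtract from $\dot z_s$ the solution of the homogeneous linear equation with the same boundary values. The maximum principle and Proposition \ref{prop:linear} then give
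\begin{align}\label{good}
|\dot z_s|\le3\varepsilon+C\varepsilon'(\kappa_s+L)L^2.
\end{align}

Suppose that $|z_s-v|\le H$ for all $s\le s_1$, and let $s_0:=\frac12(\varepsilon/\Theta)^n$. We integrate $\dot z_s$ over $[0,s_1]$, using \eqref{good} when $s_0\le s\le1-s_0$ and \eqref{crude} otherwise. Since $\int_{s_0}^{1-s_0}\kappa_s\d s\le CL$ and $\Theta s_0^{1/n}\le\varepsilon$, we obtain
\begin{align*}
|z_{s_1}-v|\le C_2\,\varepsilon'L^3,
\end{align*}
where $C_2\ge1$ depends on $n$ but not on $A$. With $A:=2C_2$ the right-hand side is $H/2$. As $|z_0-v|\le\varepsilon\le H/2$, continuity in $s$ shows that $|z_s-v|\le H/2$ for all $s\in[0,1]$. Taking $s=1$ gives $|u-v|\le H+2\varepsilon$ in all of $\Omega$. Since $H=C\varepsilon L^{3n+6}$, this is \eqref{upper}.
\end{proof}

\subsection{The two-sided estimate}
We can now prove \eqref{intro:main}.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^n$ be open, bounded and convex, let $u$ solve \eqref{prob}, and let $v\in C(\bar\Omega)$ be convex with $Mv(\Omega)<\infty$. Then for every positive $\varepsilon\ge\eta(v)$,
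\begin{align*}
c\,\eta(v)\le\norm{u-v}_{L^\infty(\Omega)}\le C\varepsilon\log^{3n+6}(e+\Theta/\varepsilon),
\end{align*}
where $c$ and $C$ depend only on $n$.
\end{thm}
\begin{proof}
Let $h:=\norm{u-v}_{L^\infty(\Omega)}$. Since $\tau_u(E)\le\tau_v(E)+h$, estimate \eqref{eff} gives $|E|\norm{Mv-\mu}_E\le Ch(h+\tau_v(E))^{n-1}$. Hence $\eta(v)\le Ch$.

If $\varepsilon\ge\eta(v)$, then $|v-g|\le\varepsilon$ on $\partial\Omega$ and \eqref{def:eta} holds. For $E=E^v_t(x)$ with $t\ge\varepsilon$, the right-hand side of \eqref{def:eta} is at most $2^{n-1}\varepsilon t^{n-1}$. We may therefore apply Theorem \ref{thm:finite} with tolerance $2^{n-1}\varepsilon$.
\end{proof}

\subsection{A logarithm is necessary}
Let $\Omega=B$, $u=|x|^2/2$ and $v=u+w$, where $0<r<1/2$ and
\begin{align*}
w(x):=ar^2\log\frac{r^2+|x|^2}{r^2+1}.
\end{align*}
For a small constant $a>0$ we have $|D^2w|\le1/2$. Then $v$ is convex, $v=u$ on $\partial B$, $\Theta$ is of order one, and $\norm{u-v}_{L^\infty(B)}\ge2ar^2\log(1/r)$.

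Let $E=T(B)$ have largest semi-axis $R$. Then $\tau_v(E)\ge cR^2$, and the Hessians of $u\circ T$ and $v\circ T$ are bounded by $2R^2$. Since a constant may be subtracted from $v-u$ in \eqref{parts},
\begin{align*}
|E|\,\norm{Mv-Mu}_E\le CR^{2n-2}\inf_{b\in\R}\int_B|w\circ T-b|\d x\le Cr^2\tau_v(E)^{n-1}.
\end{align*}
In the last step we used that $\int_B|\log(P/\sup_BP)|\d x\le C$ for every positive quadratic polynomial $P$, which follows from the Remez inequality of \cite{BG}. Hence $\eta(v)\le Cr^2$. The exponent $3n+6$ in Theorem \ref{thm:main} therefore cannot be replaced by a number less than one.

\section{Input convex networks and the effect of noise}\label{sec:networks}

\subsection{A loss function whose minimizers are nearly best approximations}
The quantity $\eta(v)$ does not involve $u$, so it can serve as a loss function. Theorem \ref{thm:main} then gives an analogue of C\'ea's lemma.

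\begin{thm}\label{thm:cea}
Let $V\subset C(\bar\Omega)$ be any nonempty family of convex functions with $Mv(\Omega)\le M_0$, and put $\Theta_0:=(|\Omega|(\mu(\Omega)+M_0))^{1/n}$. Let $\delta>0$, and suppose that $\hat v\in V$ satisfies $\eta(\hat v)\le\inf_V\eta+\delta$. Then
\begin{align*}
\norm{u-\hat v}_{L^\infty(\Omega)}\le Cd\log^{3n+6}(e+\Theta_0/d),\qquad d:=\delta+\inf_{v\in V}\norm{u-v}_{L^\infty(\Omega)}.
\end{align*}
\end{thm}
\begin{proof}
The lower bound in Theorem \ref{thm:main} gives $\eta(\hat v)\le Cd$. Apply the upper bound with $\varepsilon=Cd$.
\end{proof}

By Subsection \ref{subsec:icnn}, this method converges for every problem of the form \eqref{prob} when $V$ exhausts the input convex networks with $Mv(\Omega)\le M_0$, where $M_0>\mu(\Omega)$, and $\delta\to0$. Up to the logarithm, it does so as fast as the architecture allows.

\subsection{Noisy source functions}
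Let $|\Omega|=1$ and $\mu=f\d x$, where $f$ is measurable and $0<\lambda\le f\le\Lambda$. As in the experiment of \cite[Section 4.6]{NV}, suppose that we only know the values
\begin{align*}
Y_j=f(X_j)+\sigma\xi_j,\qquad j=1,\dots,N,
\end{align*}
where the $X_j$ are uniformly distributed in $\Omega$, the $\xi_j$ are standard normal, and all these variables are independent. For $N\ge3$ put
\begin{align*}
\mu_N:=\frac1N\sum_{j=1}^NY_j\delta_{X_j},\qquad\gamma:=\min\Big\{\frac12,\frac2n\Big\},\qquad r_N:=N^{-\gamma}(\log N)^{5/2}.
\end{align*}
The measure $\mu_N$ may change sign, so \eqref{prob} need not be solvable with this right-hand side. The loss $\eta(v;\mu_N)$ is nevertheless well defined. In this subsection and in Appendix \ref{app}, constants may depend on $n$, $\lambda$, $\Lambda$ and $\sigma$. They do not depend on the shape of $\Omega$ or on $g$.

\begin{thm}\label{thm:noise}
With probability at least $1-1/N$, the inequalities
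\begin{align}\label{nogap}
\eta(v;\mu)\le C\big(\eta(v;\mu_N)+r_N\big),\qquad\eta(v;\mu_N)\le C\big(\eta(v;\mu)+r_N\big)
\end{align}
hold simultaneously for all convex $v\in C(\bar\Omega)$ with $Mv(\Omega)<\infty$. On the same event, if $V$ is any family of such functions with $Mv(\Omega)\le\Lambda N$, and $\hat v\in V$ minimizes $\eta(\,\cdot\,;\mu_N)$ over $V$ to within $r_N$, then
\begin{align}\label{oracle}
\norm{u-\hat v}_{L^\infty(\Omega)}\le C(\log N)^{3n+6}\Big(\inf_{v\in V}\norm{u-v}_{L^\infty(\Omega)}+r_N\Big).
\end{align}
\end{thm}
\begin{proof}
We work on the event of Lemma \ref{lem:sampling}. Let $(\mu',\mu'')$ be either $(\mu,\mu_N)$ or $(\mu_N,\mu)$. Fix $E$ with $2E\subset\Omega$, and write $\eta:=\eta(v;\mu')$, $\tau:=\tau_v(E)$ and $a:=|E|^{2/n}$. There is a nonnegative $\varphi\in\D(E)$ with $\int\varphi\d x\ge c|E|$. Using $f\ge\lambda$, \eqref{mass} and Lemma \ref{lem:sampling}, we find
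\begin{align*}
ca^n\le|E|\int\varphi\d\mu&\le|E|\big(Mv(E)+\norm{Mv-\mu'}_E+\norm{\mu_N-\mu}_E\big)\\
&\le C(\eta+\tau)^n+Cr_N(r_N+a)^{n-1}.
\end{align*}
By Young's inequality, $a\le C(\eta+\tau+r_N)$. A second application of Lemma \ref{lem:sampling} now gives
\begin{align*}
|E|\,\norm{Mv-\mu''}_E\le\eta(\eta+\tau)^{n-1}+Cr_N(r_N+\eta+\tau)^{n-1}.
\end{align*}
Hence $\eta(v;\mu'')\le C(\eta+r_N)$, which is \eqref{nogap}.

By \eqref{nogap} and the lower bound in Theorem \ref{thm:main}, $\eta(\hat v;\mu)$ is at most $C$ times the last bracket in \eqref{oracle}. We apply the upper bound in Theorem \ref{thm:main} with this value of $\varepsilon$. Since $\varepsilon\ge r_N$ and $\Theta\le CN^{1/n}$, the logarithm is at most $C\log N$.
\end{proof}

If $V$ consists of all input convex networks with $Mv(\Omega)\le\Lambda N$, then the infimum in \eqref{oracle} is zero. The error is then at most $CN^{-\gamma}(\log N)^{3n+9}$. Thus the method does not overfit, however many parameters the network has.

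\begin{prop}\label{prop:lower}
Let $\Omega$ be a ball of volume one, $g=0$, $\lambda<\Lambda$ and $\sigma>0$. For any procedure producing a function $\hat v$ from $(X_j,Y_j)_{j\le N}$, there is $f$ with $\lambda\le f\le\Lambda$ such that $\norm{u-\hat v}_{L^\infty(\Omega)}\ge cN^{-\gamma}$ with probability at least $1/3$.
\end{prop}
\begin{proof}
Write $\Omega=RB$. Let $f_0:=\lambda$, and let $f_1$ equal $\lambda+b$ on $\varrho B$ and $\lambda$ elsewhere. The solutions are radial, with $u_i'(r)^n=n\int_0^rf_i(s)s^{n-1}\d s$, so $u_0(0)-u_1(0)\ge cb\varrho^2$. The Kullback-Leibler divergence between the two laws of the data is $Nb^2|\varrho B|/(2\sigma^2)$.

Take $(b,\varrho)=(cN^{-1/2},R)$ if $n\le4$, and $(b,\varrho)=(c,RN^{-1/n})$ otherwise. For small $c$ we have $f_1\le\Lambda$ and the divergence is at most $1/8$. By Pinsker's inequality, the probabilities of any event under the two laws then differ by at most $1/4$. Hence for one value of $i$, with probability at least $3/8$, the distance from $\hat v$ to $u_i$ is at least $\frac12\norm{u_0-u_1}_{L^\infty(\Omega)}$.
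\end{proof}

\section{Summary and conclusions}\label{sec:summary}
We have shown that the uniform distance from a convex function to the solution of \eqref{prob} is equivalent, up to a power of a logarithm, to an affine invariant measure of its residual. Convexity is the only structural property of the approximation that is used, so the result applies to every input convex architecture. It gives a certificate consisting of the boundary error and $O(\varepsilon^{-n/2})$ local tests, with no bounds on higher derivatives of the network. It also gives a loss function with nearly optimal minimizers, and the optimal rate, up to logarithms, for noisy measurable source functions.

Some questions remain open. The best exponent of the logarithm lies between $1$ and $3n+6$, and we have not determined it. Each of our tests is a local dual norm rather than a point evaluation, and we have not addressed how to compute or minimize the loss efficiently. Finally, we have not tracked the dependence of the constants on $n$, and we make no claim about the curse of dimensionality.

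\appendix
\section{The sampling error on ellipsoids}\label{app}
We use the notation of Theorem \ref{thm:noise}.

\begin{lem}\label{lem:sampling}
With probability at least $1-1/N$, every ellipsoid $E\subset\Omega$ satisfies
\begin{align*}
|E|\,\norm{\mu_N-\mu}_E\le Cr_N\big(r_N+|E|^{2/n}\big)^{n-1}.
\end{align*}
\end{lem}
\begin{proof}
Let $\mathbb P$ be the law of $(X_1,Y_1)$ and $\mathbb P_N$ the empirical measure. Consider the sets $A=P\times I$, where $P$ is an intersection of at most $2n+1$ half-spaces and $I$ is an interval. They form a class whose Vapnik-Chervonenkis dimension is bounded in terms of $n$. By the relative deviation inequalities \cite[Theorem 5.1]{BBL}, with probability at least $1-1/(2N)$ all of them satisfy
\begin{align*}
|\mathbb P_N(A)-\mathbb P(A)|\le C\Big(\sqrt{\frac{\mathbb P(A)\log N}N}+\frac{\log N}N\Big).
\end{align*}
For a suitable $R=C\sqrt{\log N}$ we have $\int_R^\infty\mathbb P(|Y_1|>y)\d y\le1/N$, and $\max_j|Y_j|\le R$ with probability at least $1-1/(2N)$. Assume that both events occur, and put $\nu:=\mu_N-\mu$. We have
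\begin{align*}
\nu(P)=\int_0^\infty\Big[(\mathbb P_N-\mathbb P)\big(P\times(y,\infty)\big)-(\mathbb P_N-\mathbb P)\big(P\times(-\infty,-y)\big)\Big]\d y
\end{align*}
and $|\nu|(P)\le R\,\mathbb P_N(P\times\R)+\Lambda|P|$. With $\alpha:=CN^{-1}(\log N)^{3/2}$ it follows that
\begin{align}\label{polytopes}
|\nu(P)|\le\alpha(1+N|P|)^{1/2},\qquad|\nu|(P)\le\alpha(1+N|P|).
\end{align}

Let $E=T(B)$, $\varphi\in\D(E)$ and $k:=1+N|E|$. Choose $J\ge0$ with $2^{Jn}\le k<2^{(J+1)n}$. For $0\le j\le J$, consider the images $Q$ under $T$ of the $2^{jn}$ dyadic subcubes of $[-1,1)^n$. They satisfy $1+N|Q|\le Ck2^{-jn}$. Let $\varphi_j$ equal, on each $Q$, the first order Taylor polynomial of $\varphi$ at the center of $Q$, and let it vanish elsewhere. Put $\varphi_{-1}:=0$.

Then $|\varphi-\varphi_j|\le C4^{-j}$, so on each $Q$ the difference $\varphi_j-\varphi_{j-1}$ is an affine function $\ell$ bounded by $C4^{-j}$. We have
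\begin{align*}
\int_Q\ell\d\nu=\int_0^{C4^{-j}}\big[\nu(Q\cap\{\ell>y\})-\nu(Q\cap\{\ell<-y\})\big]\d y,
\end{align*}
and the first bound in \eqref{polytopes} applies to these sets. Using the second bound for $\varphi-\varphi_J$, we obtain
\begin{align*}
\norm{\nu}_E\le C\alpha\Big(k^{1/2}\sum_{j=0}^J2^{j(n/2-2)}+4^{-J}k\Big)\le CN^{-1}(\log N)^{5/2}k^{1-\gamma}.
\end{align*}
Since $|E|\le k/N\le2$ and $\gamma\le2/n$, this gives
\begin{align*}
|E|\,\norm{\nu}_E\le Cr_N(k/N)^{2-\gamma}\le Cr_N(k/N)^{2-2/n}.
\end{align*}
It remains to note that $(k/N)^{2/n}\le N^{-2/n}+|E|^{2/n}\le r_N+|E|^{2/n}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AXK} B.~Amos, L.~Xu, J.~Z.~Kolter: \emph{Input convex neural networks}, Proceedings of the 34th International Conference on Machine Learning, PMLR 70, 146--155, 2017.

\bibitem{BDS} C.~Bennett, R.~A.~DeVore, R.~Sharpley: \emph{Weak-$L^\infty$ and BMO}, Ann. of Math., 113, 601--611, 1981.

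\bibitem{BDPS} A.~Bonito, R.~DeVore, G.~Petrova, J.~W.~Siegel: \emph{Convergence and error control of consistent PINNs for elliptic PDEs}, arXiv:2406.09217, 2024.

\bibitem{BBL} S.~Boucheron, O.~Bousquet, G.~Lugosi: \emph{Theory of classification: a survey of some recent advances}, ESAIM Probab. Stat., 9, 323--375, 2005.

\bibitem{BG} Yu.~A.~Brudnyi, M.~I.~Ganzburg: \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv., 7, 345--356, 1973.

\bibitem{BE} S.~Bubeck, R.~Eldan: \emph{The entropic barrier: a simple and optimal universal self-concordant barrier}, arXiv:1412.1587, 2014.

\bibitem{CPP} A.~Caboussat, A.~Peruso, M.~Picasso: \emph{Error indicators and adaptivity for a least-squares method applied to the Monge-Amp\`ere equation}, arXiv:2507.17569, 2025.

\bibitem{CNS} L.~Caffarelli, L.~Nirenberg, J.~Spruck: \emph{The Dirichlet problem for nonlinear second-order elliptic equations I. Monge-Amp\`ere equation}, Comm. Pure Appl. Math., 37, 369--402, 1984.

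\bibitem{CSZ} Y.~Chen, Y.~Shi, B.~Zhang: \emph{Optimal control via neural networks: a convex approach}, International Conference on Learning Representations, 2019.

\bibitem{CGLWZ} G.~Cui, C.~Gu, N.~Q.~Le, L.~Wang, B.~Zhou: \emph{Global H\"older estimates for linearized Monge-Amp\`ere equations in divergence form with applications to dual semigeostrophic equations and periodic homogenization}, arXiv:2610.02071, 2026.

\bibitem{ELR} G.~Ewald, D.~G.~Larman, C.~A.~Rogers: \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika, 17, 1--20, 1970.

\bibitem{F} A.~Figalli: \emph{The Monge-Amp\`ere Equation and Its Applications}, European Mathematical Society, Z\"urich, 2017.

\bibitem{GaT} D.~Gallistl, N.~T.~Tran: \emph{Stability and guaranteed error control of approximations to the Monge-Amp\`ere equation}, arXiv:2301.06805, 2023.

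\bibitem{GT} D.~Gilbarg, N.~S.~Trudinger: \emph{Elliptic Partial Differential Equations of Second Order}, Springer, Berlin, 2001.

\bibitem{GHO} M.~Goldman, M.~Huesmann, F.~Otto: \emph{Quantitative linearization results for the Monge-Amp\`ere equation}, arXiv:1905.09678, 2019.

\bibitem{GMS} A.~Gonz\'alez-Sanz, G.~Mordant, S.~Sheng: \emph{Empirical optimal transport potentials: fast rates and a functional central limit theorem}, arXiv:2608.00649, 2026.

\bibitem{GPT} B.~Guo, D.~H.~Phong, F.~Tong: \emph{On $L^\infty$ estimates for complex Monge-Amp\`ere equations}, Ann. of Math., 198, 393--418, 2023.

\bibitem{GS} B.~Gustafsson, M.~Sakai: \emph{Properties of some balayage operators, with applications to quadrature domains and moving boundary problems}, Nonlinear Anal., 22, 1221--1245, 1994.

\bibitem{Ha} D.~Hartenstine: \emph{The Dirichlet problem for the Monge-Amp\`ere equation in convex (but not strictly convex) domains}, Electron. J. Differential Equations, 2006(138), 1--9, 2006.

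\bibitem{JLTT} T.~Jin, Y.~Y.~Li, H.~V.~Tran, X.~Tu: \emph{Optimal convergence rates in homogenization of Monge-Amp\`ere equations with periodic measures}, arXiv:2610.03269, 2026.

\bibitem{JTX} T.~Jin, X.~Tu, J.~Xiong: \emph{Sharp global Alexandrov estimates and entire solutions of Monge-Amp\`ere equations}, arXiv:2602.06477, 2026.

\bibitem{LM} C.~Letrouit, T.~Manole: \emph{Sharp stability of Brenier potentials and its link to Poincar\'e inequalities}, arXiv:2610.37659, 2026.

\bibitem{LV} L.~Lov\'asz, S.~Vempala: \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms, 30, 307--358, 2007.

\bibitem{Mac} A.~M.~Macbeath: \emph{A theorem on non-homogeneous lattices}, Ann. of Math., 56, 269--293, 1952.

\bibitem{NZ} R.~H.~Nochetto, W.~Zhang: \emph{Pointwise rates of convergence for the Oliker-Prussner method for the Monge-Amp\`ere equation}, arXiv:1611.02786, 2016.

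\bibitem{NV} K.~Nystr\"om, M.~Vestberg: \emph{Solving the Dirichlet problem for the Monge-Amp\`ere equation using neural networks}, arXiv:2110.03310, 2021.

\bibitem{Serre} D.~Serre: \emph{Divergence-free positive symmetric tensors and fluid dynamics}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 35, 1209--1234, 2018.

\bibitem{VLN} E.~V\'azquez, Y.~Lu, T.~Nowicki: \emph{Convex equilibrium potentials for Monge-Amp\`ere: curvature bounds and a posteriori evaluation}, arXiv:2610.31386, 2026.

\end{thebibliography}
\end{document}
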